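# No Free Lunch by Fixing the Answers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rowe, Vose and Wright proved that, for arbitrary domain and co-domain, all efficient deterministic non-repeating search algorithms perform equally well on a set of functions exactly when that set is closed under permutation. Here "efficient" means that the domain is always exhausted in the least possible ordinal number of steps. We give a short, self-contained proof of this theorem in its full generality. Once a sequence of observed values is fixed, an algorithm reduces to a fixed list of points. For an efficient algorithm, this gives a formula for the one function that produces those values. The same lemma yields the weak and dominated forms of the theorem.

**Keywords**

Black Box Search, No Free Lunch, Transfinite Recursion

## 1 Introduction

We prove the set-theoretic No Free Lunch theorem (NFL) by asking which functions make a given algorithm observe a given sequence $S$ of values. Supplying the terms of $S$ as answers to the algorithm's queries produces a list $q$ of points, without reference to any function. The functions we want are the solutions of $f\circ q=S$. For a complete run of an efficient algorithm, $q$ is a bijection, so the only solution is $S\circ q^{-1}$. Changing the algorithm changes $q$, which merely permutes that solution.

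NFL originates with Wolpert and Macready (1995, 1997). Its treatment by permutations goes back to Radcliffe and Surry (1995), and the characterization by closed sets, for finite spaces, to Schumacher (2000) and Schumacher et al. (2001). The finite case has several short proofs, including an induction on the size of the space (Droste et al., 2002) and arguments with decision trees (English, 2004; Joyce and Herrmann, 2018). Finite counting is unavailable in infinite spaces, however, and there a list of $|\mathcal X|$ distinct points need not exhaust the space $\mathcal X$. Rowe et al. (2009) established the theorem for arbitrary spaces, and theirs is the only earlier proof we know at that generality. The results of Auger and Teytaud (2007) and Alabert et al. (2015) for infinite spaces concern a different, probabilistic statement.

The proof of Rowe et al. rests on seven auxiliary results: the Recursion, Uniqueness, Completeness, Duality and Weak NFL Theorems, and two lemmas. These contain five transfinite inductions. Their dominated theorem takes a sixth, together with a surrogate algorithm and ordinal addition. The proof below rests on one lemma, whose only transfinite tool is the principle of definition by recursion. No NFL result is assumed.

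The ingredients have precedents. Answering queries before choosing a function is the adversary method, applied to NFL by Culberson (1998). For finite spaces, our lemma is the familiar fact that the inputs reaching a node of a decision tree are those which agree with the answers along its path. The list $q$ itself occurs in the Completeness proof of Rowe et al., where it shows that *some* function produces $S$, and their Lemma 2 observes that two complete runs with equal values differ by a permutation. Our argument for necessity is the comparison of two enumerations used for finite spaces by Igel and Toussaint (2003, Theorem 6). The contribution here is the simplification that comes from using $q$ to describe *all* functions which produce $S$. Existence, uniqueness and the required permutation are then read from one equation, and duality is not needed.

Section 2 sets out the framework, and Section 3 proves the lemma. Section 4 derives the three NFL theorems of Rowe et al.; the second is the main one, and none of the three depends on another. Section 5 comments on the hypotheses and on weighted averages.

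## 2 Basic Definitions and Notation

We work in ZFC and identify each ordinal with the set of smaller ordinals. A *sequence of length* $\alpha$ is a function $S$ with domain $\alpha$, and $S|_n$ denotes its restriction to $n$. We use the standard *recursion principle* (see Devlin, 1994): a rule which determines each term from the sequence of earlier terms is satisfied by exactly one sequence of any given length. Uniqueness holds because two solutions cannot have a first place of disagreement.

Fix sets $\mathcal X$ and $\mathcal Y$, with $\mathcal Y\neq\emptyset$ (the empty case is trivial). Let $\kappa$ be the least ordinal in bijection with $\mathcal X$, which Rowe et al. write as $\lfloor\mathcal X\rfloor$.

**Definition:** A *trace* is a pair $(x,y)$ of sequences of equal length, where $x$ is an injective sequence in $\mathcal X$ and $y$ is a sequence in $\mathcal Y$. It is *total* if $x$ is onto $\mathcal X$, and *partial* otherwise. Every trace shorter than $\kappa$ is partial.

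**Definition:** A *search algorithm* $\mathcal A$ is given by a *search operator* $g$, which assigns to each partial trace $(x,y)$ a point of $\mathcal X$ not occurring in $x$. The *run* of $\mathcal A$ on $f:\mathcal X\to\mathcal Y$ is the trace defined by the recursion

$$x(n)=g(x|_n,\,y|_n),\tag{1}$$

$$y(n)=f(x(n)),\tag{2}$$

continued for as long as $(x|_n,y|_n)$ is partial. Its component $y$ is the *performance sequence* $\mathcal A(f)_y$.

No point is repeated, and the class of ordinals does not inject into a set, so the run ends in a total trace. Its length is therefore at least $\kappa$. This is the trace $\mathcal A(f)$ of Rowe et al., written as a pair of sequences. Indeed, its initial segments obey the definition of their iterates $\mathcal A_f^n(\emptyset)$: append the pair given by (1) and (2) at successor steps, take unions at limits, and leave a total trace unchanged.

**Definition:** An algorithm is *efficient* if its run on every $f\in\mathcal Y^{\mathcal X}$ has length $\kappa$.

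**Definition:** Let $b$ be a bijection from an ordinal to $\mathcal X$. The *enumeration* $\mathcal E^b$ is the algorithm whose operator returns the earliest term of $b$ not yet visited. The total trace $(b,f\circ b)$ satisfies (1) and (2), so

$$\mathcal E^b(f)_y=f\circ b.\tag{3}$$

In particular, $\mathcal E^b$ is efficient when $b$ has length $\kappa$.

**Definition:** A set $F\subseteq\mathcal Y^{\mathcal X}$ is *closed* if $f\circ\sigma\in F$ whenever $f\in F$ and $\sigma$ is a permutation of $\mathcal X$.

## 3 A Preliminary Result

**Lemma (Replay).** *Let $\mathcal A$ be a search algorithm, let $\alpha\le\kappa$, and let $S:\alpha\to\mathcal Y$. There is an injection $q:\alpha\to\mathcal X$ such that, for every $f\in\mathcal Y^{\mathcal X}$,*

$$\mathcal A(f)_y|_\alpha=S\iff f\circ q=S.$$

*If $\mathcal A$ is efficient and $\alpha=\kappa$, then $q$ is a bijection.*

Proof: Let $g$ be the operator of $\mathcal A$, and define

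$$q(n)=g(q|_n,\,S|_n)\qquad(n<\alpha).\tag{4}$$

Since $g$ always returns a new point and traces shorter than $\kappa$ are partial, $q$ is well defined and injective.

Let $(x,y)$ be the first $\alpha$ steps of the run on $f$. If $y=S$, then (1) says that $x$ satisfies the recursion (4). Hence $x=q$, and (2) gives $f\circ q=S$. Conversely, if $f\circ q=S$, then $(q,S)$ satisfies the recursion (1), (2). Hence $(x,y)=(q,S)$.

Finally, since $q$ is injective, some $f$ satisfies $f\circ q=S$, and for that $f$ we have just seen that $q=x$. If $\mathcal A$ is efficient and $\alpha=\kappa$, then $(x,y)$ is the whole run, so $q$ is onto. □

We call $q$ the *replay* of $S$ by $\mathcal A$.

## 4 No Free Lunch

**Theorem (Weak NFL).** *For all search algorithms $\mathcal A,\mathcal A'$ and every $f\in\mathcal Y^{\mathcal X}$, some $f'\in\mathcal Y^{\mathcal X}$ satisfies $\mathcal A'(f')_y|_\kappa=\mathcal A(f)_y|_\kappa$.*

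Proof: Let $q$ be the replay of $S=\mathcal A(f)_y|_\kappa$ by $\mathcal A'$. As $q$ is injective, we may choose $f'$ with $f'\circ q=S$. □

**Definition:** Write $M_F(\mathcal A)$ for the multiset $\{\!\{\mathcal A(f)_y:f\in F\}\!\}$. The multiplicity of a sequence $S$ in it is the cardinality of $\{f\in F:\mathcal A(f)_y=S\}$. A *performance measure with respect to $F$* assigns to each algorithm $\mathcal A$ a value depending only on $M_F(\mathcal A)$. Algorithms *perform equally well on $F$* if no such measure distinguishes them.

Testing equality with a given multiset is a performance measure. Thus $\mathcal A$ and $\mathcal A'$ perform equally well on $F$ exactly when $M_F(\mathcal A)=M_F(\mathcal A')$.

**Theorem (NFL).** *A set $F\subseteq\mathcal Y^{\mathcal X}$ is closed if and only if all efficient search algorithms perform equally well on it.*

Proof: Let $F$ be closed and let $\mathcal A,\mathcal A'$ be efficient, so that all their performance sequences have length $\kappa$. Fix $S:\kappa\to\mathcal Y$, with replays $q$ and $q'$. By the lemma, each algorithm produces $S$ on exactly one function, namely

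$$S\circ q^{-1}\qquad\text{and}\qquad S\circ q'^{-1}=(S\circ q^{-1})\circ(q\circ q'^{-1})$$

respectively. Since $q\circ q'^{-1}$ is a permutation of $\mathcal X$, both functions belong to $F$ or neither does. So $S$ has the same multiplicity in $M_F(\mathcal A)$ as in $M_F(\mathcal A')$.

Conversely, suppose all efficient algorithms perform equally well on $F$. Take $f\in F$, a permutation $\sigma$, and a bijection $b:\kappa\to\mathcal X$. By (3), the sequence $f\circ\sigma\circ b$ occurs in $M_F(\mathcal E^{\sigma\circ b})=M_F(\mathcal E^b)$. It therefore equals $h\circ b$ for some $h\in F$. Cancelling $b$ gives $f\circ\sigma=h\in F$. □

**Definition:** For $\beta\le\kappa$, write $M_F^\beta(\mathcal A)$ for the multiset $\{\!\{\mathcal A(f)_y|_\beta:f\in F\}\!\}$. A performance measure is *dominated* if, for some fixed $\beta<\kappa$, its value at every $\mathcal A$ depends only on $M_F^\beta(\mathcal A)$.

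**Theorem (Dominated NFL).** *Let $F$ be closed. Each dominated performance measure with respect to $F$ takes the same value on all search algorithms, whether or not they are efficient.*

Proof: Fix algorithms $\mathcal A,\mathcal A'$, an ordinal $\beta<\kappa$, and $S:\beta\to\mathcal Y$, with replays $q$ and $q'$. The ranges of $q$ and $q'$ have complements of equal cardinality: $\kappa-\beta$ if $\mathcal X$ is finite, and $\kappa$ otherwise. Hence $q'(n)\mapsto q(n)$ extends to a permutation $\sigma$ of $\mathcal X$. The map $f\mapsto f\circ\sigma$ is a bijection from $F$ to itself, and by the lemma,

$$\mathcal A(f)_y|_\beta=S\iff f\circ q=S\iff(f\circ\sigma)\circ q'=S\iff\mathcal A'(f\circ\sigma)_y|_\beta=S.$$

So $S$ has the same multiplicity in $M_F^\beta(\mathcal A)$ as in $M_F^\beta(\mathcal A')$. □

## 5 Discussion

The proofs show that efficiency and domination serve the same purpose. Each ensures that two replays leave equally many points unvisited, so that a permutation carries one to the other.

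Without either hypothesis, the conclusion survives only in trivial cases. Precisely, if $\mathcal X$ is infinite, then $M_F^\kappa(\mathcal A)$ is the same for all algorithms if and only if every member of $F$ is constant. Sufficiency is clear. For necessity, the NFL Theorem first shows that $F$ is closed. Suppose $f\in F$ has $f(u)\ne f(v)$, and let $\tau$ transpose $u$ and $v$. An enumeration of length $\kappa+2$ which visits $u$ and $v$ last sees the same first $\kappa$ values on the distinct members $f$ and $f\circ\tau$ of $F$. That sequence has multiplicity at least two, whereas an efficient algorithm gives every sequence multiplicity at most one.

The formula $S\circ q^{-1}$ also recovers the non-uniform theorem of Igel and Toussaint (2004). Let $\mathcal X$ and $\mathcal Y$ be finite, so that every algorithm is efficient, and draw $f$ from a distribution $p$. An algorithm then produces $S$ with probability $p(S\circ q^{-1})$. If $p$ is invariant under permutation, this does not depend on the algorithm. Conversely, $\mathcal E^{\sigma\circ b}$ and $\mathcal E^b$ produce $f\circ\sigma\circ b$ with probabilities $p(f)$ and $p(f\circ\sigma)$, so invariance is necessary. We make no claim about distributions over infinite spaces, where questions of measurability arise (see Vose, 2015).

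## References

Alabert, A., Berti, A., Caballero, R., and Ferrante, M. (2015). No-Free-Lunch theorems in the continuum. *Theoretical Computer Science*, 600:98–106.

Auger, A. and Teytaud, O. (2007). Continuous lunches are free! In *Proceedings of GECCO 2007*, pages 916–922. ACM Press.

Culberson, J. C. (1998). On the futility of blind search: An algorithmic view of "no free lunch". *Evolutionary Computation*, 6(2):109–127.

Devlin, K. (1994). *The Joy of Sets: Fundamentals of Contemporary Set Theory*. Springer.

Droste, S., Jansen, T., and Wegener, I. (2002). Optimization with randomized search heuristics: The (A)NFL theorem, realistic scenarios, and difficult functions. *Theoretical Computer Science*, 287(1):131–144.

English, T. (2004). On the structure of sequential search: Beyond "no free lunch". In *Evolutionary Computation in Combinatorial Optimization (EvoCOP 2004)*. Springer.

Igel, C. and Toussaint, M. (2003). Recent results on No-Free-Lunch theorems for optimization. arXiv:cs/0303032.

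Igel, C. and Toussaint, M. (2004). A no-free-lunch theorem for non-uniform distributions of target functions. *Journal of Mathematical Modelling and Algorithms*, 3(4):313–322.

Joyce, T. and Herrmann, J. M. (2018). A review of no free lunch theorems, and their implications for metaheuristic optimisation. In *Nature-Inspired Algorithms and Applied Optimization*. Springer.

Radcliffe, N. J. and Surry, P. D. (1995). Fundamental limitations on search algorithms: Evolutionary computing in perspective. In *Computer Science Today*, LNCS 1000, pages 275–291. Springer.

Rowe, J. E., Vose, M. D., and Wright, A. H. (2009). Reinterpreting No Free Lunch. *Evolutionary Computation*, 17(1):117–129.

Schumacher, C. (2000). *Black Box Search: Framework and Methods*. PhD thesis, The University of Tennessee, Knoxville.

Schumacher, C., Vose, M. D., and Whitley, L. D. (2001). The No Free Lunch and problem description length. In *Proceedings of GECCO 2001*, pages 565–570. Morgan Kaufmann.

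Vose, M. D. (2015). Continuous lunches are not free. arXiv:1507.00581.

Wolpert, D. H. and Macready, W. G. (1995). No free lunch theorems for search. Technical Report SFI-TR-95-02-010, Santa Fe Institute.

Wolpert, D. H. and Macready, W. G. (1997). No free lunch theorems for optimization. *IEEE Transactions on Evolutionary Computation*, 1(1):67–82.
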